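# Abstention as Erasure: A Short Proof for Active Learning from a Strategic Labeler

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan & Zhang (2024) study exact learning from a labeler who is paid per label and may abstain. Their main theorem says that greedily bisecting the *effective version space* costs at most $\mathrm{GIC}\cdot\ln|\mathcal H|+1$, where GIC is the global identification cost, and finds the target whenever the labeler's answers determine it. Their proof assigns a complexity to every game state and follows it through the interaction. We give a shorter proof, with the same constants, that needs no such quantity. We treat abstention as erasing points from the pool, and the theorem then follows from one counting inequality that does not mention the interaction. The proof covers non-identifiable labelers and example-dependent prices. We also give a short proof of near-optimality, and show that GIC is exactly a maximum of ordinary extended teaching dimensions.

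## 1 Introduction

The classical analysis of greedy active learning is brief. Imagine a labeler who always sides with the majority of the remaining hypotheses. If a few of its answers rule out all but one hypothesis, then one of those answers rules out many, so a good query exists.

Abstention seems to spoil this argument. A refusal contradicts no hypothesis, but it can make two hypotheses impossible to tell apart. The learning problem itself therefore changes from round to round, which prompts a question.

*Must the analysis keep track of the changing problem?*

The proof of Yan & Zhang (2024, Theorem 3.4), the only one we know, does so. It defines the identification cost of each residual problem, finds a good query relative to that cost, and shows that the cost never increases. (Throughout, result numbers refer to the review version of their paper.)

**Our approach:** We let the imagined majority labeler start from the beginning of the game and abstain wherever the real labeler has abstained so far. These abstentions are free, and they cannot remove a hypothesis that has already survived them. So the identification cost of the *original* problem supplies a good query in every round.

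The complete proof of the theorem consists of Appendices A.1, B.1 and B.2. It uses no outside result.

### 1.1 Active Learning with Abstentions

**Setup:**

- $\mathcal X$ is a finite pool, and $\mathcal H\subseteq\{-1,+1\}^{\mathcal X}$ is a nonempty set of hypotheses.
- A *labeling oracle* is any map $T:\mathcal X\to\{-1,+1,\perp\}$, where $\perp$ means abstention.
- In each round the learner picks a point $x$ that it has not queried before, and receives $T(x)$.
- A label at $x$ costs $c(x)\in(0,1]$. An abstention is free.

The basic game has $c\equiv1$. We allow general prices, scaled to be at most 1, because Yan & Zhang treat them in their appendix. Adaptive labelers are also covered: no point is queried twice, so every run is a run against some fixed oracle.

## 2 The Learning Game

### 2.1 Representing the Game State by Erasures

A *history* $S$ is a set of query–response pairs $(x,y)$, with at most one pair per point. Write $S_X$ for its queried points, $S^\perp$ for those answered by $\perp$, and
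$$\mathrm{cost}(S)=\sum_{x\in S_X\setminus S^\perp}c(x).$$
Let $\mathcal H[S]$ be the set of hypotheses that agree with every binary label in $S$. For $\Sigma\subseteq\mathcal X$, let $T(\Sigma)$ be the history $\{(x,T(x)):x\in\Sigma\}$. An oracle $T$ is *identifiable for $h^*$* if $\mathcal H[T(\mathcal X)]=\{h^*\}$.

**Definition 2.1** (Yan & Zhang). *The effective version space (E-VS) of $S$ is*
$$E(S)=\{h\in\mathcal H[S]:\text{no other member of }\mathcal H[S]\text{ agrees with }h\text{ on }\mathcal X\setminus S_X\}.$$

In their notation this is $E(\mathcal H[S],S_X)$. The game starts with $E(\emptyset)=\mathcal H$ and stops once $|E(S)|\le1$. It stops at the latest when $S_X=\mathcal X$, since any two hypotheses agree on the empty set.

**Definition 2.2.** *For $A\subseteq\mathcal X$, the hypotheses that survive the erasure of $A$ are*
$$I(A)=\{h\in\mathcal H:\text{no other member of }\mathcal H\text{ agrees with }h\text{ on }\mathcal X\setminus A\}.$$

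Enlarging $A$ can only shrink $I(A)$. Unlike Definition 2.1, this definition always compares $h$ with the fixed class $\mathcal H$.

**Proposition 2.3** (Abstention is erasure). *For every history $S$,*
$$E(S)=\mathcal H[S]\cap I(S^\perp).$$
*In particular, $S\subseteq S'$ implies $E(S')\subseteq E(S)$.*

**Remark:** This identity is implicit in Yan & Zhang's proof of their Proposition 3.7, where it gives a computational test for membership in the E-VS. Here we use it to bound the query cost.

### 2.2 The Minimax Value

This subsection is needed only for near-optimality. A *learner* is a deterministic rule that picks an unqueried point whenever $|E(S)|\ge2$. Let $W(\mathcal A)$ be the largest cost that learner $\mathcal A$ incurs against an identifiable oracle. Yan & Zhang define the value of the game as $\mathrm{CC}=\mathrm{CC}(\emptyset)$, where
$$
\mathrm{CC}(S)=\begin{cases}
-\infty & E(S)=\emptyset,\\
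0 & |E(S)|=1,\\
\displaystyle\min_{x\notin S_X}\ \max_{y\in\{-1,+1,\perp\}}\big[c(x)\mathbb 1(y\ne\perp)+\mathrm{CC}(S\cup\{(x,y)\})\big] & |E(S)|\ge2.
\end{cases}
$$

**Proposition 2.4.** $\mathrm{CC}=\min_{\mathcal A}W(\mathcal A)$.

This contains their Proposition 2.7. The proofs for this section are in Appendix A.

## 3 Analysis of E-VS Bisection

For $F\subseteq\mathcal H$, let $b_F(x)$ be the size of the minority at $x$:
$$b_F(x)=\min_{y\in\{-1,+1\}}|\{h\in F:h(x)=y\}|.$$

> **Algorithm 1: E-VS bisection** (Yan & Zhang)
>
> 1. Set $S\leftarrow\emptyset$.
> 2. While $|E(S)|\ge2$, query a point $x\notin S_X$ maximizing $b_{E(S)}(x)/c(x)$, and add $(x,T(x))$ to $S$. Ties are broken arbitrarily.
> 3. Return the member of $E(S)$, or report non-identifiability if $E(S)=\emptyset$.

For $c\equiv1$ this is their Algorithm 2, since maximizing the minority minimizes the majority. For unequal prices, the ratio is the one that appears in their cost-sensitive bisection lemma.

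**Definition 3.1.** *A set $\Sigma\subseteq\mathcal X$ is a certificate for an oracle $T$ if $|E(T(\Sigma))|\le1$. The global identification cost is*
$$\mathrm{GIC}=\max_T\ \min\{\mathrm{cost}(T(\Sigma)):\Sigma\text{ is a certificate for }T\}.$$

The whole pool is always a certificate, so GIC is finite. For unit prices it equals Yan & Zhang's $\mathrm{GIC}(\mathcal H,\emptyset)$. For general prices their definition rounds this number up to an integer, so the bound below implies the bound stated with theirs.

The one counting step is the following lemma. It concerns an arbitrary family of survivors, and involves neither a history nor an algorithm.

**Lemma 3.2.** *Let $A\subseteq\mathcal X$, and let $F\subseteq I(A)$ have at least two members. Then some $x\notin A$ satisfies*
$$|F|-1\ \le\ \mathrm{GIC}\cdot\frac{b_F(x)}{c(x)}.$$

By Proposition 2.3, the lemma applies to $F=E(S)$ in every round, always with the same constant. This gives the main theorem.

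**Theorem 3.3** (Yan & Zhang, 2024, Theorem 3.4). *Against every labeling oracle $T$, Algorithm 1 pays at most $\mathrm{GIC}\cdot\ln|\mathcal H|+1$. If $T$ is identifiable for $h^*$, the algorithm returns $h^*$.*

Near-optimality follows because the queries of any learner form a certificate.

**Proposition 3.4.** *Every learner $\mathcal A$ has $W(\mathcal A)\ge\mathrm{GIC}$. Consequently $\mathrm{GIC}\le\mathrm{CC}$, and Algorithm 1 pays at most $\mathrm{CC}\cdot\ln|\mathcal H|+1$.*

The proofs for this section are in Appendix B.

### 3.1 Comparing with the Original Proof

The original proof of Theorem 3.3 uses a state-dependent complexity measure and five auxiliary results. The table shows what becomes of each.

| In Yan & Zhang (2024) | Here |
|---|---|
| $\mathrm{GIC}(V,S_X)$ at every state (Definition D.1, Remark D.2) | Not needed |
| GIC never increases along a run, by extending oracles and modifying certificates in two cases (Lemma D.9) | Not needed |
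| The E-VS commutes with labeling, by induction on the labeled set (Lemma D.3) | Replaced by Proposition 2.3 |
| Abstention shrinks the E-VS (Lemma D.10) | Replaced by the same identity |
| An exhausted pool ends the game (Proposition D.8) | One sentence after Definition 2.1 |
| A good query exists relative to the current state's GIC (Lemma D.11) | Lemma 3.2, relative to the original GIC |

We keep their majority vote and their potential $|E(S)|-1$. The saving comes from holding the vote in the original game.

For near-optimality, Propositions 2.4 and 3.4 replace their induction on the label budget (Proposition C.3) and their auxiliary simulation protocol (Lemma D.12).

## 4 Extension to Labeler-Dependent Guarantees

The erasure view also shows what GIC measures. For $A\subseteq\mathcal X$, define
$$d(A)=\max_{f:\mathcal X\setminus A\to\{-1,+1\}}\ \min\Big\{\sum_{x\in L}c(x):\ L\subseteq\mathcal X\setminus A,\ \text{at most one }h\in I(A)\text{ agrees with }f\text{ on }L\Big\}.$$
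For unit prices, this is the extended teaching dimension (Hegedűs, 1995) of the class $I(A)$ on the pool $\mathcal X\setminus A$.

**Proposition 4.1.** *We have $\mathrm{GIC}=\max_{A\subseteq\mathcal X}d(A)$. Moreover, a run of Algorithm 1 that ends with history $S$ satisfies*
$$\mathrm{cost}(S)\le\Big(\max_{A\subseteq S^\perp}d(A)\Big)\ln|\mathcal H|+1.$$

Thus only the abstentions that actually occur enter the bound. Against a labeler who never abstains, it becomes the classical guarantee $d(\emptyset)\ln|\mathcal H|+1$. The proof is in Appendix C.

## 5 Related Works

**Abstaining labelers:** The closest work is Yan & Zhang (2024). The game, the E-VS, this version of GIC, the algorithm and Theorem 3.3 are theirs. So are the inequalities $\mathrm{GIC}\le\mathrm{CC}\le W(\mathcal A)$ and the idea of completing a history to an identifiable oracle. Our contributions are the shorter proofs and Proposition 4.1. Adversarial "don't know" answers were studied earlier by Angluin et al. (1997), in a model that also allows equivalence queries.

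**Certificates and majority votes:** Bounding query complexity by certificate size times $\log|\mathcal H|$ goes back to Moshkov (1983), Hegedűs (1995) and Hellerstein et al. (1996). Hanneke (2006) gave the cost-sensitive form on which GIC is modeled. The vote and union bound in Lemma 3.2 come from this line of work.

**Other greedy analyses:** Dasgupta (2004) analyzes greedy splitting in the average case. Sabato et al. (2013) obtain a ratio of $\ln(|\mathcal H|-1)+1$ for binary labels with outcome-dependent costs. Szyfelbein (2026) gives a simple analysis of a different greedy algorithm for optimal decision trees. In these models the target determines every response, so they do not directly cover a labeler who chooses when to abstain.

## 6 Discussion

Once abstention is written as erasure, the E-VS is a set of hypotheses that remain distinguishable on a smaller pool. The classical majority argument applies to any such set, with a constant fixed before the game begins.

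**Limitations/Future Work:** We simplify the analysis of query cost only. We do not revisit Yan & Zhang's results on computing the bisection point, approximate identification or multi-task learning. It would be interesting to know whether the erasure view also shortens their multi-task proofs.

## A Proofs for Section 2

### A.1 Proof of Proposition 2.3

Fix $h\in\mathcal H[S]$. A hypothesis $h'\in\mathcal H$ lies in $\mathcal H[S]$ exactly when it agrees with $h$ on the labeled points $S_X\setminus S^\perp$. So the condition "$h'\in\mathcal H[S]$ and $h'$ agrees with $h$ outside $S_X$" says precisely that $h'$ agrees with $h$ outside $S^\perp$. This is the identity.

The inclusion follows because both $\mathcal H[S]$ and $I(S^\perp)$ can only shrink as $S$ grows. ∎

### A.2 Proof of Proposition 2.4

For $h\in E(S)$, let $T_{S,h}$ be the oracle that follows $S$ on $S_X$ and follows $h$ elsewhere. By Definition 2.1, it is identifiable for $h$.

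Put $\Phi(S)=\mathrm{cost}(S)+\mathrm{CC}(S)$. Whenever $|E(S)|\ge2$,
$$\Phi(S)=\min_{x\notin S_X}\max_y\Phi(S\cup\{(x,y)\}).$$

Suppose the learner always picks a minimizing $x$. Then $\Phi$ never increases. Against an oracle $T$ identifiable for $h^*$, the final history $S$ has $h^*\in E(T(\mathcal X))\subseteq E(S)$. Hence $|E(S)|=1$ and $\mathrm{cost}(S)=\Phi(S)\le\mathrm{CC}$. This shows $0\le\min_{\mathcal A}W(\mathcal A)\le\mathrm{CC}$.

Conversely, answer each query of an arbitrary learner $\mathcal A$ with a maximizing $y$. Then $\Phi$ never decreases, so the final history has $\Phi(S)\ge\mathrm{CC}\ge0$. Therefore $E(S)$ is a singleton $\{h\}$ and $\mathrm{cost}(S)\ge\mathrm{CC}$. The identifiable oracle $T_{S,h}$ produces the same run, so $W(\mathcal A)\ge\mathrm{CC}$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 3.2

Let $M$ be the oracle that abstains on $A$ and gives a majority label of $F$ at every other point. Take a certificate $\Sigma$ for $M$ of cost at most GIC, and let $L=\Sigma\setminus A$ be its labeled points.

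If $h\in F$ agrees with $M$ on $L$, then by Proposition 2.3,
$$h\in\mathcal H[M(\Sigma)]\cap I(A)\ \subseteq\ \mathcal H[M(\Sigma)]\cap I(A\cap\Sigma)\ =\ E(M(\Sigma)).$$
Since $\Sigma$ is a certificate, there is at most one such $h$. At each $x\in L$, exactly $b_F(x)$ members of $F$ disagree with $M$. Hence $L\neq\emptyset$ and
$$|F|-1\ \le\ \sum_{x\in L}b_F(x)\ \le\ \Big(\sum_{x\in L}c(x)\Big)\max_{x\in L}\frac{b_F(x)}{c(x)}\ \le\ \mathrm{GIC}\cdot\max_{x\in L}\frac{b_F(x)}{c(x)}.\qquad∎$$

### B.2 Proof of Theorem 3.3

**Cost.** If $|\mathcal H|=1$, no query is made. Otherwise, consider a round that starts from history $S$, and put $n=|E(S)|-1\ge1$.

Apply Lemma 3.2 with $A=S^\perp$ and $F=E(S)$. It shows that $\mathrm{GIC}>0$, and gives a point outside $S^\perp$ at which $E(S)$ is not unanimous. Since $E(S)$ is unanimous at all labeled points, this point is unqueried. The greedy choice $x$ is at least as good, so
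$$b_{E(S)}(x)\ \ge\ n\,c(x)/\mathrm{GIC}.$$

By Proposition 2.3, the E-VS never gains a member, and a label at $x$ removes at least $b_{E(S)}(x)$ members. So a round with payment $p\in\{0,c(x)\}$ replaces $n$ by at most
$$n(1-p/\mathrm{GIC})\le n\,e^{-p/\mathrm{GIC}}.$$
If $C$ is the total paid before the last round, then at the start of that round
$$1\ \le\ n\ \le\ |\mathcal H|\,e^{-C/\mathrm{GIC}}.$$
Thus $C\le\mathrm{GIC}\cdot\ln|\mathcal H|$, and the last round costs at most 1.

**Identification.** If $\mathcal H[T(\mathcal X)]=\{h^*\}$, then $h^*\in E(T(\mathcal X))$ by Definition 2.1. The final history $S$ is contained in $T(\mathcal X)$, so $h^*\in E(S)$ by Proposition 2.3. Since $|E(S)|\le1$, the algorithm returns $h^*$. ∎

### B.3 Proof of Proposition 3.4

If $|\mathcal H|=1$, then $\mathrm{GIC}=W(\mathcal A)=0$. Otherwise, run $\mathcal A$ against an arbitrary oracle $T$. Let $x$ be its last query and $S$ the history just before that query. Then $S_X\cup\{x\}$ is a certificate for $T$, of cost at most $\mathrm{cost}(S)+c(x)$.

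Since $|E(S)|\ge2$, we can pick $h\in E(S)$. Against the identifiable oracle $T_{S,h}$ of Appendix A.2, the learner reproduces $S$, queries $x$, and receives a label. Hence $\mathrm{cost}(S)+c(x)\le W(\mathcal A)$. As $T$ was arbitrary, $\mathrm{GIC}\le W(\mathcal A)$.

The remaining claims follow from Proposition 2.4 and Theorem 3.3. ∎

## C Proofs for Section 4

**Proof of Proposition 4.1.** An oracle $T$ consists of an abstention set $A$ and a labeling $f$ of $\mathcal X\setminus A$. Adding $A$ to a certificate for $T$ costs nothing, and by Proposition 2.3 the result is still a certificate. So it suffices to consider sets $\Sigma=A\cup L$ with $L\subseteq\mathcal X\setminus A$.

For such a set, Proposition 2.3 gives
$$E(T(\Sigma))=\{h\in I(A):h\text{ agrees with }f\text{ on }L\}.$$
The cost of the cheapest certificate for $T$ is therefore the inner minimum in the definition of $d(A)$. Maximizing over $f$ and $A$ proves the first claim.

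The oracle $M$ in Appendix B.1 has abstention set exactly $A$, so Lemma 3.2 holds with $d(A)$ in place of GIC. Appendix B.2 applies that lemma only to subsets of the final abstention set $S^\perp$. It therefore remains valid with $\max_{A\subseteq S^\perp}d(A)$ in place of GIC. ∎
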